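# RANDOM INCENTIVES AND THE LOG-LIPSCHITZ CONTINUITY OF OPTIMIZATION ON A EUCLIDEAN BALL

Claude

*Autonomous unpublished manuscript*

<u>Abstract</u>: Optimizers on a compact space are upper semi-continuous, but obey no uniform modulus of continuity. We ask what modulus can be secured by a small random incentive drawn without knowledge of the utility or of the feasible region. Feasible regions are arbitrary compact subsets of a Euclidean ball. Utilities are upper semi-continuous and increase in the incentive payment at a rate bounded above and away from zero. We construct one random continuous incentive under which the exact optimal solutions of all problems within hypographical distance $\delta$ of any given problem form a set of expected diameter $O(\delta\log^{3/2}(1/\delta))$. We prove that no random continuous incentive lowers the exponent $3/2$, even for quasi-linear utilities on an interval. The two bounds differ by a power of $\log\log(1/\delta)$.

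<u>Notation</u>: $X$ is the closed unit ball of $\mathbb R^d$, $d\ge1$. An *incentive* is a continuous function $g:X\to\mathbb R$; we write $\|g\|=\max|g|$ and $\operatorname{osc}g=\max g-\min g$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

A *problem* is an upper semi-continuous function $w:X\to[-\infty,\infty)$, not identically $-\infty$. The value $-\infty$ marks infeasible points. Put
$$w^\delta(x)=\delta+\max\{w(z)\mid z\in X,\ |z-x|\le\delta\},$$
$$h(w,v)=\inf\{\delta\ge0\mid w\le v^\delta,\ v\le w^\delta\}.$$
Thus $h$ is the Hausdorff distance between hypographs. It registers changes of the objective and of the feasible region together.

For $\Lambda\ge1$, $\mathcal U_\Lambda$ is the set of *utilities* $u:X\times\mathbb R\to[-\infty,\infty)$ such that every $u(\cdot,y)$ is a problem and
$$u(x,y)+s/\Lambda\le u(x,y+s)\le u(x,y)+\Lambda s\qquad(s\ge0).$$
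For utilities, $h(u,v)=\sup_y h(u(\cdot,y),v(\cdot,y))$. The members of $\mathcal U_1$ are the quasi-linear utilities $w(x)+y$, which we identify with the problems $w$.

<u>Aim</u>: We study the optimizer
$$\alpha(u,g)=\{x\in X\mid u(x,g(x))=\max_X u(\cdot,g(\cdot))\}$$
through the sets
$$\alpha_\delta(u,g)=\bigcup\{\alpha(v,g)\mid v\in\mathcal U_\Lambda,\ h(u,v)<\delta\}.$$
The diameter¹ of $\alpha_\delta(u,g)$ bounds how far optimal behavior can move under an error of size $\delta$ in the data, even an error chosen with knowledge of $g$. We show that

(a) for each $\varepsilon>0$ there is a random incentive with $\|g\|\le\varepsilon$ such that $\mathbb E\operatorname{diam}\alpha_\delta(u,g)=O(\delta\log^{3/2}(1/\delta))$, uniformly in $u\in\mathcal U_\Lambda$; and

(b) no random incentive has this property with an exponent smaller than $3/2$.

<u>Motivation</u>: [Sertel, 1972] asks in what sense optimization on a compact space is continuous. It answers that the optimizer is jointly upper semi-continuous in utility, incentive and parameter, and it leaves the dependence on the feasible region for later study. No rate can be attached to that answer: an arbitrarily small change in a constant objective moves the solution anywhere.

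The incentive, however, is at a designer's disposal, and one may ask how much continuity it can buy. Smooth incentives buy little. If $w$ and $g$ are twice differentiable at an interior optimum, then $\alpha_\delta(w,g)$ has diameter at least of order $\sqrt\delta$. By (a), a suitably rough incentive comes within a logarithmic factor of Lipschitz continuity, with no convexity, smoothness or constraint qualification.

<u>Interpretation</u>: An agent chooses $x$ and is paid $g(x)$. His tastes, his feasible region and any parameter on which they depend, such as an opponent's strategy, are hidden from the designer. She draws $g$ once from a fixed distribution and announces it, and he then optimizes exactly.

Her ignorance matters. If she knew $w$, she could pay $-\varepsilon|x-x_0|$, with $x_0$ optimal for $w$, and obtain a linear modulus at that one problem. It also matters that she acts through an incentive. On an interval, an agent who follows a prescribed randomized rule can be nearly optimal and Lipschitz continuous in the mean.² There, the logarithm in (b) is the price of leaving the choice to him.

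<u>Method/Procedure</u>: There are about $L=\log(1/\delta)$ scales between $\delta$ and $1$. Our incentive has a random slope of order one at each scale. At the optimum these slopes are nearly orthogonal, although the optimum depends on them, so their sum is of order $\sqrt L$ (Lemma 1). An error $\delta$ therefore changes the optimal value by about $\delta\sqrt L$. Each scale turns this into an expected displacement of the same order, which gives Theorem I.

For Theorem II we build a random tree of alternatives which searches for the slope of an arbitrary incentive. Where the search succeeds, it produces near-ties. Where it fails, the slope has changed, and many changes force a large variation (Lemma 3). The two effects multiply.

<u>Probabilistic Refresher</u>: We use two standard facts.

(F1) Let $(G_i)$ be a Poisson process on $\mathbb R$ with intensity $e^{-s}ds$, carrying independent identically distributed marks. Let $m$ be a real function of the mark, let $\tau>0$, and suppose $Z=\mathbb Ee^{m/\tau}<\infty$. Rank the numbers $G_i+m_i/\tau-\log Z$ as $H_1>H_2>\cdots$. Then $(H_i)$ is again a Poisson process with intensity $e^{-s}ds$. The ranked marks are independent of each other and of $(H_i)$, and each has the *tilted law*, with density $e^{m/\tau}/Z$. (See [Panchenko, 2013, Ch. 2].) Also, $\mathbb Ee^{tH_1}=\Gamma(1-t)$ for $t<1$.

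(F2) Write $\|Y\|_\psi=\inf\{a>0\mid\mathbb Ee^{|Y|/a}\le2\}$. Suppose a continuous process $f$ satisfies $\|f(x)-f(z)\|_\psi\le\rho(x,z)$ for a metric $\rho$ with diameter $D$ and packing numbers $N(r)$. Then
$$\|\operatorname{osc}f\|_\psi\le C\int_0^D\log(1+N(r))\,dr.$$
(See [van der Vaart and Wellner, 1996, §2.2].)

<u>Construction (cascades)</u>: Fix an integer $J$, and put
$$\tau_j=4^{-j},\qquad q_j(\xi,x)=\langle\xi,x\rangle-\frac{|x|^2}{2\tau_j}.$$
A cascade of level $J+1$ is empty, and its function is $g_{J+1}=0$. For $0\le j\le J$, a cascade of level $j$ is a Poisson process $(G_i)$ as in (F1) with marks $(\xi_i,K_i)$. Here $\xi_i$ is standard Gaussian in $\mathbb R^d$ and $K_i$ is an independent cascade of level $j+1$. Its function is
$$g_j(x)=\max_i\big[\tau_jG_i+q_j(\xi_i,x)+g_{j+1}^{K_i}(x)\big].$$

Given a problem $w$, the *score* of a mark is
$$m(\xi,K)=\max_X\big[w+q_j(\xi,\cdot)+g^K_{j+1}\big].$$
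We call $x$ *$\lambda$-optimal for the mark* if the bracket at $x$ is at least $m(\xi,K)-\lambda$.

By downward induction, (F1) applies with $\tau=\tau_j$, and
$$\max_X(w+g_j)=\text{constant}+\tau_jH_1.\tag{1}$$
Indeed, $m\le|\xi|+\max(w+g_{j+1}^K)$ and $\mathbb Ee^{H_1/4}<\infty$. Taking $w=0$ shows that only finitely many terms matter in the definition of $g_j$, so $g_j$ is continuous.

Fix $w$ and a cascade of level $0$. The *winning branch* is obtained by taking the first-ranked mark, then the first-ranked mark of its cascade, and so on. We write $\xi_j^*$ for its Gaussian vectors and $g_j^*$ for the functions of its cascades. The marks of level $j$ are ranked for the problem
$$w_j=w+\sum_{i<j}q_i(\xi_i^*,\cdot).$$

The maximizers of $w+g_0$ are those of $w_{J+1}$, and almost surely there is only one, $x^*$. This is because there are countably many branches, and almost every linear perturbation of a problem has a unique maximizer (its convex value function is differentiable almost everywhere). Put
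$$\mathcal F_j=\sigma(\xi_0^*,\dots,\xi^*_{j-1}),\qquad c_j=\tau_j\xi_j^*,\qquad e_j=\frac{x^*-c_j}{\tau_j}.$$

<u>Lemma 1</u>: For $j\le J$ and $k\le J+1$:

(1) Given $\mathcal F_j$, the winning cascade of level $j\ge1$ has density $e^{H_1/4}/\Gamma(3/4)$ with respect to a fresh cascade. At every level, given $\mathcal F_j$, the ranked marks are independent, have the tilted law, and are independent of $(H_i)$.

(2) To each mark $(\xi,K)$ of level $j$ one can attach $R\ge0$, depending only on the mark and on $w_j$, with $\mathbb ER^2\le Cd$ under the tilted law, such that every $x$ which is $\lambda$-optimal for the mark satisfies
$$|x-\tau_j\xi|\le\tau_jR+2\lambda.$$

(3) $\mathbb E[e^{\langle v,e_j\rangle}\mid\mathcal F_j]\le e^{|v|^2/2}$ for all $v\in\mathbb R^d$, and $\mathbb E\big|\sum_{j<k}e_j\big|^2\le4dk$.

(4) For all $z\in X$,
$$g_0(x^*)-g_0(z)\le\sum_{j<k}\Big[\langle e_j,z-x^*\rangle+\frac{|z-x^*|^2}{2\tau_j}\Big]+g_k^*(x^*)-g_k^*(z).$$

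<u>Proof</u>: (<u>ad</u> (1)): At level $0$ this is (F1). Suppose the winning mark of level $j$ has the tilted law. Given also $\xi_j^*$, its cascade has density proportional to $\exp(\max(w_{j+1}+g_{j+1})/\tau_j)$. By equation (1), this is proportional to $e^{H_1/4}$. A density depending only on $H_1$ changes neither the law of the ranked marks nor their independence from $(H_i)$.

(<u>ad</u> (2)): For $v\in\mathbb R^d$ put
$$Y_v=\frac{m(\xi+v,K)-m(\xi,K)}{\tau_j}-\langle v,\xi\rangle.$$
Under the tilted law, the substitution $\xi\mapsto\xi-v$ in the Gaussian integral gives
$$\mathbb Ee^{Y_v}=e^{|v|^2/2}.\tag{2}$$
If $x$ is $\lambda$-optimal, then $m(\xi+v,K)\ge m(\xi,K)-\lambda+\langle v,x\rangle$, that is,
$$\langle v,x-\tau_j\xi\rangle\le\tau_jY_v+\lambda.\tag{3}$$
Let $v/\sqrt d$ range over a $\frac12$-net of the unit sphere with at most $5^d$ points, and put $R=2d^{-1/2}\max_v\max(Y_v,0)$. Then (3) gives the required inequality. By (2), $\mathbb P(\max_vY_v>t)\le5^de^{d/2-t}$, so $\mathbb ER^2\le Cd$.

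(<u>ad</u> (3)): The point $x^*$ is $0$-optimal for each winning mark, so (2) and (3) give the first assertion. Expanding at $v=0$ yields $\mathbb E[e_j\mid\mathcal F_j]=0$ and $\mathbb E|e_j|^2\le d$. For $i<j$, the vector $e_i-(\tau_{j-1}/\tau_i)e_{j-1}$ is $\mathcal F_j$-measurable. Hence $\mathbb E\langle e_i,e_j\rangle\le4^{-(j-1-i)}d$. Summing gives the second assertion.

(<u>ad</u> (4)): Follow the winning branch for $k$ levels. This evaluates $g_0(x^*)$ exactly and bounds $g_0(z)$ from below. The bracket equals $q_j(\xi_j^*,x^*)-q_j(\xi_j^*,z)$. #

<u>Lemma 2</u>: Uniformly in $J$, we have $\|\operatorname{osc}g_j\|_\psi\le Cd(j+1)\tau_j$ and $\mathbb E\|g_0\|\le Cd$. The laws of $g_0$, as $J$ varies, are tight in the space of incentives.

<u>Proof</u>: Apply the construction to the problem equal to $0$ at a point $x$ and to $-\infty$ elsewhere, so that $x^*=x$. Since $\mathbb Ee^{q_j(\xi,x)/\tau_j}=1$, (F1) shows that $g_j(x)$ has the law of
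$$\tau_jH_1+\sum_{j\le i<J}\tau_i\log\Gamma(3/4),$$
whatever $x$ may be. Thus $\|g_j(x)-g_j(z)\|_\psi\le C\tau_j$. The same bound holds for $g_j^*$, by Cauchy–Schwarz, because the density in Lemma 1(1) has a bounded $L^2$ norm.

Now let $0<s=|x-z|<\tau_j$. Lemma 1 holds equally for a cascade starting at level $j$, with sums starting at $j$. Use part (4) with the least $k$ such that $\tau_k\le s$, or with $k=J+1$ if that is smaller. Its right side has $\psi$-norm at most $C(k-j+1)s\le C\sqrt{\tau_js}$. Exchanging $x$ and $z$, we obtain
$$\|g_j(x)-g_j(z)\|_\psi\le C\tau_j\min(1,|x-z|/\tau_j)^{1/2}.$$
The bounds now follow from (F2). Tightness follows from Kolmogorov's criterion, applied with a moment of order greater than $2d$. #

For a problem $w$ and an incentive $g$, put
$$N(\lambda)=\{x\in X\mid(w+g)(x)>\max(w+g)-\lambda\}.$$
If $w+g$ has a unique maximizer $x^*$, put
$$\Delta_\delta=\delta+\max\{g(x^*)-g(z)\mid z\in X,\ |z-x^*|\le\delta\}.$$

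<u>Proposition 1</u>: There is a random incentive $\gamma$, with $\mathbb E\|\gamma\|\le Cd$, such that for every problem $w$ the function $w+\gamma$ almost surely has a unique maximizer, and
$$\mathbb E\operatorname{diam}N(a\Delta_\delta)\le Cad\,\delta\log^{3/2}(2d/\delta)\qquad(0<\delta\le1,\ a\ge1).$$

<u>Proof</u>: Let $k\ge1$ be least with $\tau_k\le\delta/\sqrt{dk}$. Then $\tau_k\ge\delta/(4\sqrt{dk})$ and $k\le C\log(2d/\delta)$. We first prove the bound for $g_0$, with any $J\ge k$. Define
$$\lambda=a\Big(\delta+\delta\Big|\sum_{j<k}e_j\Big|+\frac{\delta^2}{\tau_k}+\operatorname{osc}g_k^*\Big).$$
By Lemmas 1 and 2,
$$a\Delta_\delta\le\lambda,\qquad\|\lambda\|_{L^2}\le Ca\delta\sqrt{dk}.\tag{4}$$
For each $j<k$, the number $\lambda$ is determined by $\mathcal F_j$ and the winning mark of level $j$.

Take $x\in N(\lambda)$ and a branch attaining $g_0(x)$. Let $j$ be the first level at which this branch leaves the winning one, with $j=k$ if it does not leave before level $k$. There are two possibilities.

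(i) Suppose $\tau_j\le\lambda$, as is the case when $j=k$. If $j\ge1$, then $x$ is $\lambda$-optimal for the winning mark of level $j-1$. Write $R_{j-1}$ for the number attached to that mark, and $R_{-1}=0$. Lemma 1(2) gives
$$|x-x^*|\le\lambda(8R_{j-1}+2),$$
which holds trivially for $j=0$. The right side has expectation at most $C\sqrt d\,\|\lambda\|_{L^2}$.

(ii) Suppose $\lambda<\tau_j$. Then $x$ is $\lambda$-optimal for a mark of level $j$ whose rank $i\ge2$ satisfies $H_1-H_i<\lambda/\tau_j$. With $c_{-1}=0$, attach to the mark of rank $i$ the number
$$S_i=R^{(i)}+2+|\tau_j\xi^{(i)}-c_{j-1}|/\tau_j.$$
By Lemma 1(2), $|x-x^*|\le\tau_j(S_1+S_i)$. Each $S_i$ has the law of $S_1$. Moreover $\|S_1\|_{L^2}\le C\sqrt d$, because $|c_0|\le1+|e_0|$ and $|c_j-c_{j-1}|\le\tau_j(|e_j|+4|e_{j-1}|)$ for $j\ge1$.

Given $H_1$, the expected number of $i\ge2$ with $H_1-H_i<s$ is $e^{-H_1}(e^s-1)$. With or without the density of Lemma 1(1), its mean is at most $2s$ for $s\le1$. Condition on $\mathcal F_j$ and the winning mark, and use the independence in Lemma 1(1). This gives
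$$\mathbb E\sum_{i\ge2}\mathbf 1\{H_1-H_i<\lambda/\tau_j<1\}\,\tau_j(S_1+S_i)\le2\,\mathbb E[\lambda(S_1+S_2)]\le C\sqrt d\,\|\lambda\|_{L^2}.$$

The supremum of $|x-x^*|$ over $N(\lambda)$ is at most the sum over $j$ of the majorants in (i) and (ii). By (4), $\mathbb E\operatorname{diam}N(\lambda)\le Cad\,\delta k^{3/2}$.

Let $\gamma$ be a limit in law of $g_0$ along a sequence $J\to\infty$. The functional $g\mapsto\operatorname{diam}N(\delta)$ is lower semi-continuous, so its bound passes to $\gamma$. Letting $\delta\to0$ proves uniqueness. At an incentive with a unique maximizer, $x^*$ and $\Delta_\delta$ are continuous, so $\operatorname{diam}N(a\Delta_\delta)$ is lower semi-continuous there. Hence its bound passes to $\gamma$ as well. #

<u>CONTINUITY THEOREM I</u>: For every $d\ge1$ and $0<\varepsilon\le1$ there is a random incentive $g$, with $\|g\|\le\varepsilon$, such that for every $\Lambda\ge1$ and $u\in\mathcal U_\Lambda$:

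(1) $\alpha(u,g)$ is almost surely a single point; and

(2) for all $0<\delta\le\frac12$,
$$\mathbb E\operatorname{diam}\alpha_\delta(u,g)\le\frac{C\Lambda^4d^2}{\varepsilon}\;\delta\log^{3/2}\frac1\delta.$$

<u>Proof</u>: Part (1) follows from part (2) on letting $\delta\to0$. In part (2) we may assume $\delta\le1/d$, since otherwise the bound is trivial.

Let $\kappa=1+2\mathbb E\|\gamma\|$ and $\beta=\varepsilon/(2\kappa)$. Condition $\gamma$ on the event $\|\gamma\|\le\kappa$; this at most doubles the expectation of any non-negative quantity. Put $g=\beta\gamma+y_0$, with $y_0$ independent and uniform on $[-\varepsilon/2,\varepsilon/2]$.

Define $\bar u\in\mathcal U_\Lambda$ by $\bar u(\cdot,y)=u(\cdot,y)^\delta$. For real $t$, define $f_t(x)$ by
$$\bar u(x,-f_t(x))=t,$$
with $f_t(x)=-\infty$ where $\bar u(x,\cdot)\equiv-\infty$. Each $f_t$ is a problem, since $\{f_t\ge-y\}=\{\bar u(\cdot,y)\ge t\}$. Let $T=\max_X\bar u(\cdot,g(\cdot))$. Then $f_T+g$ has maximum $0$, and it has the same maximizers as $\bar u(\cdot,g(\cdot))$.

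For fixed $\gamma$, the number $T$ increases with $y_0$ at rate at least $1/\Lambda$, so it has a density bounded by $\Lambda/\varepsilon$. It always lies within $\Lambda\varepsilon$ of $\max_X\bar u(\cdot,0)$. Thus, for measurable $\Phi\ge0$,
$$\mathbb E\Phi(T,\gamma)\le2\Lambda^2\sup_t\mathbb E\Phi(t,\gamma).\tag{5}$$
In particular, $f_T/\beta+\gamma$ almost surely has a unique maximizer $x^*$. Let $N$ and $\Delta_{2\delta}$ refer to the pair $(f_T/\beta,\gamma)$.

Suppose $h(u,v)<\delta$ and $x\in\alpha(v,g)$. Since $\bar u(\cdot,y)\le v(\cdot,y)^{2\delta}$, some $z$ within $2\delta$ of $x^*$ satisfies $v(z,g(x^*))\ge T-2\delta$. Therefore
$$\bar u(x,g(x))\ge v(x,g(x))\ge v(z,g(z))\ge T-\Lambda\Delta_{2\delta}.$$
It follows that $f_T(x)+g(x)\ge-\Lambda^2\Delta_{2\delta}$. Hence
$$\alpha_\delta(u,g)\subset N(2\Lambda^2\beta^{-1}\Delta_{2\delta}).$$
Proposition 1 and (5) now give the result, because $\beta^{-1}\le Cd/\varepsilon$. #

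<u>COROLLARY</u>: Let $P$ be a separable metric space of parameters with a Borel probability measure $\pi$, and let $p\mapsto u_p\in\mathcal U_\Lambda$ be Lipschitz. Almost every incentive $g$ drawn as in Theorem I has the following property. For $\pi$-almost every $p$, the reaction $\alpha(u_p,g)$ is a single point, and all reactions to parameters within $\delta$ of $p$ lie within $O(\delta\log^3(1/\delta))$ of it as $\delta\to0$. The implied constant may depend on $p$ and $g$.

<u>Proof</u>: By Theorem I, the series $\sum_{i\ge1}2^ii^{-3}\operatorname{diam}\alpha_{2^{-i}}(u_p,g)$ has expectation bounded uniformly in $p$. By Fubini's theorem it converges for almost every $(p,g)$, so its terms are bounded. #

We turn to the lower bound. For a function $\Psi$ and an interval $I=[s,t]$ of length $|I|=t-s>0$, write
$$\Psi_I(z)=\frac{\Psi(z+t)-\Psi(z+s)}{|I|}.$$

<u>Lemma 3</u>: Let $\Psi:\delta\mathbb Z\to\mathbb R$ have finite total variation $\operatorname{TV}(\Psi)$. Let $I_j,I_j'$ ($1\le j\le n$) be intervals containing $0$, with end points in $\delta\mathbb Z$, such that $|I_j|\ge2|I_j'|$ and $|I_j'|\ge|I_{j+1}|$. Then, for $\theta>0$, the number of pairs $(z,j)$ with $|\Psi_{I_j}(z)-\Psi_{I_j'}(z)|>\theta$ is at most
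$$\frac{C\sqrt n\,\operatorname{TV}(\Psi)}{\theta\delta}.$$

<u>Proof</u>: By scaling, take $\delta=1$. Let $E$ be the set of $z$ such that $|\Psi(z')-\Psi(z)|>\lambda|z'-z|$ for some $z'$. By the Hardy–Littlewood maximal inequality, $|E|\le C\operatorname{TV}(\Psi)/\lambda$. Let $\tilde\Psi$ agree with $\Psi$ off $E$ and be linear across each gap. Its increments $f$ satisfy $|f|\le\lambda$ and $\sum|f|\le\operatorname{TV}(\Psi)$, so $\sum f^2\le\lambda\operatorname{TV}(\Psi)$.

The map $f\mapsto\tilde\Psi_I$ has a Fourier multiplier $\mu_I$ satisfying, for $|\xi|\le\pi$,
$$|\mu_I(\xi)-1|\le|I||\xi|,\qquad|\mu_I(\xi)|\le\min\Big(1,\frac{\pi}{|I||\xi|}\Big).$$
Hence $\sum_j|\mu_{I_j}-\mu_{I'_j}|^2\le C$. Indeed, the terms with $|I_j||\xi|\le1$ and those with $|I_j'||\xi|\ge1$ are dominated by geometric series, and at most one term remains.

By Plancherel's theorem and Chebyshev's inequality, at most $C\lambda\operatorname{TV}(\Psi)/\theta^2$ pairs are counted for $\tilde\Psi$. At most $4n|E|$ pairs involve a point of $E$. Take $\lambda=\theta\sqrt n$. #

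<u>Standing Hypothesis</u>: In Lemma 4 and Propositions 2 and 3, $X=[-1,1]$, $\delta$ is smaller than an absolute constant, and $L=\log(1/\delta)$.

A finite non-empty set $F\subset X\times\mathbb R$ stands for the problem $w(x)=\max\{a\mid(x,a)\in F\}$. The *value* of a point $(x,a)$ is $a+g(x)$. We write $V(F)$ for the greatest value in $F$, and $x(F)$ for a choice of optimal solution, measurable in $g$. Two sets are *$\eta$-close* if each point of either is within $\eta$, in both coordinates, of a point of the other. Their problems are then at distance at most $\eta$.

We suppose that $g$ is a random incentive with $\|g\|\le L$, and that for some $A\le L^2$,
$$\mathbb E|x(F)-x(F')|\le A\delta\quad\text{whenever $F,F'$ are $\delta$-close.}\tag{6}$$

<u>Construction (search trees)</u>: Put
$$M=\lceil L^{100}\rceil,\qquad n=\Big\lfloor\frac L{8\log M}\Big\rfloor,\qquad r_j=\delta M^{3(n-j)+2},\qquad Z_j=\delta\mathbb Z\cap[0,r_j/M).$$
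The *precisions* are the numbers $L^{20}(3/4)^i$, $0\le i<B$, where $B$ is least such that the last of them is at most $L^{-20}$. Thus $B$ is of order $\log L$, and every precision exceeds $L^{-21}$.

All random choices below are independent of each other and of $g$. Each level $j=1,\dots,n$ is *active* or *idle* according to a fair coin. The active levels are grouped, in order, into *cycles* of $2B$. A cycle runs through the precisions in decreasing order, giving each a *trial* level followed by a *search* level. We write $\sigma_j$ for the precision of an active level $j$.

Each node $b$ of the tree carries a point $(x_b,a_b)$ and a guess $p_b$ of the slope of $g$. At the root all three numbers are $0$. At an idle level each node has one child, a copy of itself. At an active level $j$, each node $b$ has two children $b\pm$, with
$$x_{b\pm}=x_b\pm r_j+z_{b\pm},\qquad a_{b\pm}=a_b\pm r_j(\zeta_b-p_b).$$
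Here $z_{b+}$ and $z_{b-}$ are uniform on $Z_j$, and:

- At a trial, $\zeta_b$ is uniform on $[-2\sigma_j,2\sigma_j]$ and $p_{b\pm}=p_b$.
- At a search, $\zeta_b=0$ and $p_{b\pm}=p_b\pm\sigma_j/2$, except that the guesses are reset to $0$ at the end of a cycle.

Let $F_j$ be the set of points of level $j$. Since $|p_b|\le2L^{20}$, the sets $F_j$ and $F_i$ are $L^{21}r_{j+1}$-close for $i>j$. Nodes whose lines of descent part at level $i$ are at least $r_i$ apart in position, even after displacements by $\pm\delta$. All coordinates are $O(\sqrt\delta)$.

The *greedy path* $b_0,\dots,b_n$ starts at the root and always passes to the child of greater value, taking $b+$ in a tie. Let $Y_j$ be the value of $b_j$. The tree is *regular* for $g$ if:

(R1) for all $i\le j$, every node of level $j$ which leaves the greedy path at level $i$ has value at most $Y_j-L^{-10}r_i$, even if its position is displaced by $\pm\delta$; and

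(R2) $|Y_n-Y_j|\le L^{40}r_{j+1}$ for all $j<n$.

<u>Lemma 4</u>:

(1) If $F,F'$ are $\eta$-close and $\eta\ge\delta$, then $\mathbb E|x(F)-x(F')|\le2A\eta$.

(2) If they also lie in $[-\frac12,\frac12]\times[-1,1]$, then $\mathbb E|V(F)-V(F')|\le24LA\eta$.

(3) Every fixed realization of the tree, translated horizontally by at most $\frac14$, is regular except with probability $O(L^{-6})$.

<u>Proof</u>: (<u>ad</u> (1)): Interpolate linearly between corresponding points in $\lceil\eta/\delta\rceil$ steps, and apply (6) to each step.

(<u>ad</u> (2)): Adjoin to both sets the point $(1,y)$, with $y$ uniform on $[-3L,3L]$. Its value falls strictly between $V(F)$ and $V(F')$ with probability $|V(F)-V(F')|/(6L)$. In that case the two solutions are at least $\frac12$ apart. Now apply part (1).

(<u>ad</u> (3)): Let $\beta_j$ be the node at $x(F_j)$. By part (1), $\beta_{j+1}$ is a child of $\beta_j$ except with probability at most $2AL^{21}/M^3$.

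Fix $i\le j$. Independently for each node of level $i$, with probability $\frac12$, raise all its descendants in $F_j$ by $2L^{-10}r_i$ and adjoin their displacements by $\pm\delta$. Suppose some node parting from $\beta_j$ at level $i$ has a value, displaced or not, above $V(F_j)-L^{-10}r_i$. With probability $\frac14$ it is raised and $\beta_j$ is not, and then the solution moves by at least $r_i$. By part (1), the supposition has probability at most $16AL^{-10}$.

There are at most $L^2$ pairs $(i,j)$. Outside all these exceptional events, $\beta_j$ is the unique best node of its level and a child of $\beta_{j-1}$. Thus $\beta_j=b_j$, and (R1) holds. Finally, (R2) follows from part (2) and Markov's inequality. #

We now define the quantities to be counted. For each level $j$ draw auxiliary variables $z_j^\pm$, uniform on $Z_j$, and put $t_j^\pm=\pm r_j+z_j^\pm$. The *test shifts* of level $j$ are $Mr_j$, $t_j^+$ and $t_j^-$. With $b=b_{j-1}$, define two slopes:
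$$P_j=\frac{g(x_b+Mr_j)-g(x_b)}{Mr_j},\qquad
D_j=\frac1{2r_j}\begin{cases}g(x_{b+})-g(x_{b-}),&j\text{ active},\\ g(x_b+t_j^+)-g(x_b+t_j^-),&j\text{ idle}.\end{cases}$$
At an active level, the value of $b+$ minus that of $b-$ is
$$2r_j(D_j-p_b+\zeta_b).\tag{7}$$
The coins provide the following symmetry.

(S) Given $g$ and all choices at levels before $j$, the slope $P_j$ is determined, and $D_j$ has the same law whether $j$ is active or idle.

A trial level $k$ is *aligned* if $|D_k-p_{b_{k-1}}|\le\sigma_k$. A level $j$ has a *first break* of size $\theta$ if $|D_j-P_j|>\theta$. An active level $j$ has a *second break* of size $\theta$ if there is a next active level $j'$ and $|P_j-P_{j'}|>\theta$.

For each aligned trial $k$, count the breaks of size $\sigma_k/24$ at active levels after $k$, and let $Q$ be the total. Define $Q'$ in the same way, but with the first breaks counted at idle levels instead. By (S),
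$$\mathbb EQ=\mathbb EQ'.\tag{8}$$

Write $W(t)$ for the greatest value of $F_n$ after horizontal translation by $t$. Let $\mathcal G$ be the event that:

(i) the following are all regular: the tree; its translates by the test shifts; and, for each trial $k$, the two trees obtained by setting all the $\zeta$'s used at level $k$ to $2\sigma_k$, or all to $-2\sigma_k$;

(ii) for each test shift $t$ of each level $j$, the translate has the same greedy path through level $j-1$, and $|W(t)-W(0)|\le L^{19}|t|$;

(iii) $z_{b_k}+t\in Z_k$ for every active $k$ and every test shift $t$ of a later level;

(iv) at least $n/4$ levels are active;

(v) $|D_j|\le L^{20}$ for all $j$.

<u>Proposition 2</u>:

(1) $\mathbb P(\mathcal G)=1-O(L^{-4})$. On $\mathcal G$,
$$|P_j-W_{[0,Mr_j]}(0)|\le L^{-50},\qquad\text{and for idle }j,\quad|D_j-W_{[t_j^-,t_j^+]}(0)|\le L^{-50}.\tag{9}$$

(2) $\mathbb EQ\ge cn^2/B^3$.

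<u>Proof</u>: (<u>ad</u> (1)): Condition (i) concerns at most $5n+1$ trees, all independent of $g$. By Lemma 4(3), it fails with probability $O(L^{-5})$.

Given (i), a change of path in (ii) moves the solution of $F_{j-1}$ by at least $r_{j-1}/2$, whereas $|t|\le r_{j-1}/M^2$. So Lemma 4(1),(2) and Markov's inequality show that (i) and (ii) hold together except with probability $O(L^{-5})$. Condition (iii) fails with probability $O(n/M)$, as one sees by considering both children of $b_{k-1}$. Condition (iv) fails with probability at most $e^{-n/8}$.

Assume (i) and (ii), and let $b=b_{j-1}$. By (R2), $W(t)$ differs from $a_b+g(x_b+t)$ by at most $L^{40}r_j$ for $t\in\{0,Mr_j\}$. If $j$ is idle and $t=t_j^\pm$, the difference is at most $L^{40}r_j/M^3$. Also, $t_j^+-t_j^-=2r_j(1+O(1/M))$, and the slopes of $W$ in (9) are at most $L^{19}$ in absolute value. This proves (9), and it proves (v) for idle levels.

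By (S), the inequality in (v) fails at any given active level with probability $O(L^{-5})$ too. Summing over the levels finishes part (1).

(<u>ad</u> (2)): On $\mathcal G$, consider a complete cycle. Its first trial is aligned, by (v). Its last trial is not, since otherwise (7) would be at most $6L^{-20}r_j$ in absolute value, contradicting (R1). So some aligned trial is followed by a non-aligned one. Call the precision $\sigma$ of the first such aligned trial *critical* for the cycle.

Suppose $D$ changed by at most $\sigma/8$ from that trial to the following search, and again from the search to the next trial. At the search we would have $|D-p|\le9\sigma/8$. By (7), the greedy path moves $p$ by $\sigma/2$ in the direction of $D$, leaving a distance of at most $5\sigma/8$. At the next trial the distance would be at most $3\sigma/4$, so that trial would be aligned, which it is not.

Hence $|D_j-D_{j'}|>\sigma/8$ for two successive active levels $j,j'$ of the cycle. By the triangle inequality, the cycle contains a break of size $\sigma/24$ at an active level.

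Every two complete cycles with the same critical precision therefore contribute to $Q$. There are $m\ge n/(8B)-1$ complete cycles and $B$ precisions. So on $\mathcal G$,
$$Q\ge\frac{m^2}{2B}-\frac m2\ge\frac{cn^2}{B^3}.\qquad\#$$

<u>Proposition 3</u>: $\mathbb EQ'\le1+C\sqrt n\,A$.

<u>Proof</u>: Let $b$ be a node at a trial level $k$, with parent $\beta$, sibling $\bar b$ and sign $s=\pm1$. In the following definitions, values are computed with $\zeta_\beta$ replaced by $0$.

- $U_b(z)$ is the greatest value of a leaf below $b$ when $z_b=z$.
- $\bar U$ is the greatest value of a leaf below $\bar b$.
- $\Psi^b(z)$, for $z\in Z_k$, is $U_b(z)-\bar U$ truncated to $[-4\sigma_kr_k,4\sigma_kr_k]$. Beyond each end of $Z_k$ it is continued as a constant.
- $O_b$ is the event that one leaf $\bar\ell$ below $\bar b$ attains $\bar U$, all other leaves below $\bar b$ have values less than $\bar U$, and all leaves not below $\beta$ have values less than $\bar U-2\sigma_kr_k$. Both inequalities are required also after displacement by $\pm\delta$.

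Neither the function $\Psi^b$ nor the event $O_b$ depends on $z_b$ or $\zeta_\beta$. Summing over the nodes of all trial levels, put
$$\Sigma=\mathbb E\sum_b\mathbf 1_{O_b}\frac{\operatorname{TV}(\Psi^b)}{\sigma_k\,\delta\,|Z_k|}.$$
We show that $\mathbb EQ'\le1+C\sqrt n\,\Sigma$ and that $\Sigma\le64A$.

For the first inequality, suppose that $\mathcal G$ holds, that $k<n$ is aligned, and that $b=b_k$. Set all the $\zeta$'s used at level $k$ to $-2s\sigma_k$. By (7), the greedy path of this modified tree passes through $\bar b$. Property (R1) of the modified tree then implies $O_b$, because the margin $L^{-10}r_{k-1}$ far exceeds the changes, of order $\sigma_kr_k$, caused by resetting the $\zeta$'s.

Property (R2) of both trees, with (7), gives $|U_b(z_b)-\bar U|\le3\sigma_kr_k$. Let $t$ be $0$ or a test shift of a later level. By (i) and (ii), the best leaf of the translate lies below $b$, and so
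$$W(t)=U_b(z_b+t)+sr_k\zeta_\beta,\qquad|W(t)-W(0)|\le\sigma_kr_k.$$
Thus no truncation occurs at these points. By (iii), $\Psi^b(z_b+t)-W(t)$ is the same for all such $t$.

By (9), each break counted for $k$ in $Q'$ therefore gives a difference greater than $\sigma_k/25$ between two slopes of $\Psi^b$ at $z_b$. The two intervals are $[0,Mr_j]$ and $[t_j^-,t_j^+]$ for a first break, and $[0,Mr_j]$ and $[0,Mr_{j'}]$ for a second break. Each of these two families satisfies the hypothesis of Lemma 3 and does not depend on $z_b$.

On $\mathcal G$, then, $Q'$ is at most the total number of such differences, taken over all nodes $b$ for which $O_b$ holds. For each $b$, average over $z_b$ and apply Lemma 3. This yields $\mathbb E[Q'\mathbf 1_{\mathcal G}]\le C\sqrt n\,\Sigma$. Since $Q'\le2n^2$, the complement of $\mathcal G$ contributes less than $1$.

For the second inequality, form $F'$ from $F_n$ by selecting each leaf independently with probability $\frac12$ and adjoining its two displacements by $\pm\delta$. The sets $F_n$ and $F'$ are $\delta$-close and independent of $g$. Fix a node $b$ and a choice of the sign $\pm$, with $z_b\pm\delta\in Z_k$. Suppose that $O_b$ holds and that
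$$\Psi^b(z_b)<-2sr_k\zeta_\beta<\Psi^b(z_b\pm\delta).$$
Then $\bar\ell$ is the unique best point of $F_n$. With probability $\frac14$, a given leaf attaining $U_b(z_b\pm\delta)$ is selected and $\bar\ell$ is not. In that case every best point of $F'$ comes from a leaf below $b$.

The number $-2sr_k\zeta_\beta$ is uniform on $[-4\sigma_kr_k,4\sigma_kr_k]$. Average over it, over $z_b$ and over the sign. On $O_b$, the solution passes from below $\bar b$ to below $b$ with conditional probability at least
$$\frac14\cdot\frac1{8\sigma_kr_k}\cdot\frac{\operatorname{TV}(\Psi^b)}{2|Z_k|}.$$
Such a passage moves the solution by at least $r_k$, and the passages belonging to different nodes exclude one another. By (6), $A\delta\ge\delta\Sigma/64$. #

<u>CONTINUITY THEOREM II</u>: There are absolute constants $c,\delta_0>0$ with the following property. Let $d\ge1$ and $0<\delta<\delta_0$, and let $g$ be a random incentive with $\mathbb P(\|g\|\le\log(1/\delta))\ge\frac12$. Choose solutions $x(w,g)\in\alpha(w,g)$ in any way that is measurable in $g$. Then there are non-random problems $w,w'$, with finitely many feasible points and $h(w,w')\le\delta$, such that³
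$$\mathbb E|x(w,g)-x(w',g)|\ \ge\ c\,\delta\,\frac{\log^{3/2}(1/\delta)}{(\log\log(1/\delta))^{9/2}}.$$
In particular, there is no random incentive $g$ and no $a<3/2$ such that
$$\sup_{w\in\mathcal U_1}\mathbb E\operatorname{diam}\alpha_\delta(w,g)=O(\delta\log^a(1/\delta))\qquad(\delta\to0).$$

<u>Proof</u>: Use only problems whose feasible points lie on one diameter of $X$. Condition on $\|g\|\le L$, which at most doubles the expectations. Let $A$ be the least constant in (6). If $A>L^2$, there is nothing to prove. Otherwise the Standing Hypothesis holds, and Propositions 2 and 3, with (8), give
$$\frac{cn^2}{B^3}\le1+C\sqrt n\,A.$$
Since $n\ge cL/\log L$ and $B\le C\log L$, we obtain $A\ge cL^{3/2}/(\log L)^{9/2}$.

A fixed random incentive satisfies the hypothesis on $\|g\|$ for all small $\delta$. Both solutions lie in $\alpha_{2\delta}(w,g)$, so the last assertion follows. #

<u>Historical Note</u>: The qualitative theory is that of [Berge, 1963], [Dantzig, Folkman and Shapiro, 1967] and [Sertel, 1972]. The last of these, from which we take the form $u(x,g(x))$, allows general compact spaces and ordinal utilities. We give up that generality in order to speak of rates.

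The distance $h$ is the untruncated form of the epigraphical distance of [Attouch and Wets, 1991]. The sequels [Attouch and Wets, 1993] derive rates for exact solutions from a growth condition at the optimum, and Lipschitz estimates for approximate solutions from convexity. Perturbations fitted to a single problem go back to [Ekeland, 1974].

The closest earlier results known to us concern linear incentives. [Chazal, Cohen-Steiner and Mérigot, 2007, Theorem III.5] bound the $L^1$ distance between the gradients of two convex functions by a multiple of the square root of their uniform distance. Applied to value functions, this gives an expected displacement $O(\sqrt\delta)$ between two fixed problems under a random linear incentive. [Agarwal, Gonen and Hazan, 2019] and [Suggala and Netrapalli, 2020] obtain linear bounds under such incentives, but with a fixed feasible region and with the change of objective measured by its Lipschitz constant. [Epasto, Mahdian, Mirrokni and Zampetakis, 2020] determine the Lipschitz constants of nearly optimal lotteries on a fixed finite set.

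Our cascade combines two known devices. One is the nested logit of [McFadden, 1978], in the Poisson form of [Ruelle, 1987]. The other is the Gaussian storm process of [Smith, 1990]. Lemma 3 is a simple case of the oscillation inequalities of [Jones, Kaufman, Rosenblatt and Wierdl, 1998], proved here by the Calderón–Zygmund method. We have not determined the iterated-logarithm factor that separates Theorems I and II.

## FOOTNOTES

1. This diameter is lower semi-continuous in $(u,g)$, hence measurable. Indeed, $\alpha(v,g)=\alpha(v',g')$ for $v'(x,y)=v(x,y+g(x)-g'(x))$, and $h(v,v')\le\Lambda\|g-g'\|$. The same identity shows that Theorem I also covers small errors in the incentive itself.

2. On $[-1,1]$, let $y_w(s)$ be the leftmost point with $w\ge\max w-s$, and draw $s$ uniformly from $[0,\varepsilon]$. The function $y_w$ is non-increasing. If $h(w,v)\le\delta$, then $y_v(s+2\delta)\le y_w(s)+\delta$, and likewise with $w$ and $v$ exchanged. Integration gives $\mathbb E|y_w(s)-y_v(s)|\le\delta+8\delta/\varepsilon$.

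3. The objectives used in the proof may be steep. Theorem II concerns the same class of problems, and the same distance, as Theorem I with $\Lambda=1$. It makes no claim about the smaller class of objectives with a fixed Lipschitz constant.
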